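# The Least Initial Buffer for Layered Video Streaming: How Far Backward-Shifted Coding Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract—** Backward-Shifted Coding (BSC) sends the base layer of a scalable video a fixed number of frames ahead of its enhancement. We determine how far this idea can be taken. For each of $L$ quality levels we prescribe the probability that playback ever falls below that level, and we ask for the least initial buffer that meets all the targets. The channel delivers i.i.d. amounts of data per frame, with occasional outages. For an infinite video whose top bitrate is below the mean throughput, we prove an explicit lower bound for every causal scheme. BSC with one offset per layer attains it to within $2L$ frames, provided that late layers are abandoned. For finite files at any load, with integer packet counts of finite third moment, a second formula is exact up to an additive constant and a relative error that vanishes with the targets. In the infinite-video setting we also find the best performance of the original BSC and of in-order adaptive streaming. The original BSC can miss the optimum by an arbitrarily large factor, and it can be worse than not shifting at all.

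**Index Terms—** Scalable Video Coding, Quality of Experience, Starvation Probability, Lower Bounds, Ruin Theory

## I. Introduction

A viewer wants a video to start quickly, to keep its quality and never to stop. On a random channel these three components of the Quality of Experience (QoE) compete. A long initial wait protects against both starvation and quality drops. With a short wait, the player must sometimes give up quality in order to keep playing.

Scalable Video Coding (SVC) splits each frame into layers that can be downloaded at different times. Ye, El-Azouzi, Jimenez, Altman and Valentin [1] used this freedom in Backward-Shifted Coding (BSC), where the enhancement of a frame travels with the base layer of a later frame. They computed its starvation probability in an M/M/1 model with the Ballot theorem, and compared it numerically with Dynamic Adaptive Streaming over HTTP (DASH).

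Their analysis concerns one transmission order. It does not say whether another order, an adaptive scheduler or a code across frames could do much better. It also does not say how much of the gain a well-tuned in-order player could obtain without any shift. This paper answers both questions for the trade-off between the initial buffer and the probabilities of starvation and of quality drops.

### A. Related Literature

For a single quality level the trade-off is well understood. Xu et al. [2] gave exact starvation distributions. ParandehGheibi et al. [3] showed that, for Poisson arrivals faster than playback, the least buffer is $\ln(1/\varepsilon)$ divided by an interruption exponent. They also bounded it for finite files. Combes, Sidi and Elayoubi [4] obtained lower bounds and order-optimal policies for several links. The authors of [5] traded starvation against the cost of a second server. All these works keep the video bitrate fixed.

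For layered video, prefetching lower layers first is an old idea [6], [7]. Schedulers have since been obtained from Markov decision models [8] and from bandwidth forecasts [9]. We know of no earlier formula for the least buffer under a separate probability target for each level.

The closest structural analogues are stock rationing among demand classes [10], [11] and partitioned buffers with loss priorities [12]. Nested reserves, one per class and logarithmic in the service targets, come from that literature. A unit of stock can serve any class, however, whereas a downloaded bit belongs to one layer of one frame. Our criterion is also a first-passage probability rather than a stationary one.

Our tools are Wald's martingale and Lundberg's bounds [13], and exponential tilting in the manner of Bahadur and Rao [14].

### B. Main Contributions

Let $R_j$ be the size of a frame at level $j$, and let $\varepsilon_j$ be the allowed probability of ever playing below that level. Let $1/g_j$ be the single-level interruption exponent at bitrate $R_j$, and put $\Delta_j=\ln(\varepsilon_{j+1}/\varepsilon_j)$ with $\varepsilon_{L+1}=1$. The channel is the i.i.d. channel of Section II. In items 1, 2 and 4 the video is infinite and $R_L$ is below the mean throughput.

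1. We prove that every causal scheme needs an initial buffer of at least $\sum_j g_j\Delta_j$. The bound has no error term (Theorem 1).
2. We attain the bound to within $2L$ frames by BSC with explicit offsets, abandoning a layer once it is late (Theorem 2). A version that resumes the layer costs a further constant that does not depend on the targets (Theorem 3).
3. We extend the formula to finite files at any load. For integer arrivals with a finite third moment, the upper and lower bounds differ by an additive constant and a logarithmic correction to each $\Delta_j$, once $\varepsilon_L$ is small (Theorem 4).
4. We determine, up to additive constants, the least buffer of the original two-layer BSC and, for $\varepsilon_L\le 1/(L+1)$, of in-order streaming (Theorems 5 and 6).

### C. Paper Organization

Section II describes the model and the schemes. Section III proves the lower bounds and the matching constructions. Section IV compares the optimum with the original BSC and with in-order streaming. Section V gives numerical examples, and Section VI concludes.

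## II. System Design

We first define the class of all causal schemes, and then the shifted schemes that we analyze.

### A. Channel, Schemes and QoE Metrics

The video has $N\le\infty$ frames and $L$ layers. Layers $1,\dots,j$ of a frame have total size $R_j$, where $0=R_0<R_1<\dots<R_L$. Data is divisible. We write $\bar R=R_1+\dots+R_L$.

Frame $n$ is due at *epoch* $n$. During *slot* $n$, between epochs $n$ and $n+1$, the channel can deliver an amount $X_n\ge0$. The $X_n$ are independent copies of a variable $X$ with
$$m=\mathbb EX<\infty,\qquad z=\mathbb P(X=0)\in(0,1).$$
The M/M/1 model of [1] has $R_L=1$ and $X$ geometric with mean $\rho$. The M/D/1 model of [3] has $X$ Poisson.

An amount $x$, the *initial buffer*, is downloaded before epoch 1. It counts all prefetched data, including shifted base layers. Frame $n$ is played at level $Q_n\in\{0,\dots,L\}$, where $Q_n=0$ is a starvation.

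Let $\mathcal F_n$ contain everything known or decided by epoch $n$, including $x$, $X_1,\dots,X_{n-1}$ and $Q_n$. A *causal scheme* is any rule, possibly randomized, for which $(X_n,X_{n+1},\dots)$ is independent of $\mathcal F_n$ and
$$R_{Q_1}+\dots+R_{Q_n}\le x+X_1+\dots+X_{n-1}\qquad\text{for all }n\le N.\tag{1}$$
Condition (1) only says that no more data is played than has been received. It allows any download order, any feedback and any coding across frames.

The QoE metrics are
$$p_j=\mathbb P(\tau_j<\infty),\qquad \tau_j=\inf\{n\le N:Q_n<j\},$$
and we set $\tau_{L+1}=1$. Thus $p_1$ is the starvation probability and $p_L$ is the probability of any loss of quality. We let the clock run after a starvation. Pausing instead would change no $p_j$.

Fix targets $0<\varepsilon_1\le\dots\le\varepsilon_L<\varepsilon_{L+1}=1$ and put $\Delta_j=\ln(\varepsilon_{j+1}/\varepsilon_j)$. We denote by $x_N^*$ the infimum of the constants $x$ for which some causal scheme has $p_j\le\varepsilon_j$ for all $j$.

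### B. BSC with One Offset per Layer

Choose positive integers $\delta_1,\dots,\delta_{L-1}$. Put $\phi_j=\delta_j+\dots+\delta_{L-1}$ and $\phi_L=0$. Layer $j$ of frame $n$ is placed in *block* $n-\phi_j$. Blocks are sent in increasing order without idling, and lower layers go first within a block. The blocks of index at most 0 have total size at most
$$B=\sum_{j<L}R_j\delta_j,$$
with equality when $N=\infty$. Each frame is played at the highest level whose layers have all arrived.

We consider three ways to treat late data.

- **Plain BSC** sends everything, even when it is late.
- **BSC-A** *abandons* layers. Once a frame has been played below level $j$, layers $j,\dots,L$ are no longer sent.
- **BSC-S** *skips* late data. After epoch $n$, nothing more of frame $n$ is sent.

For $L=2$, plain BSC is the scheme analyzed in [1], with offset $\phi=\delta_1+1$. In [1] the first $\phi-1$ base layers are interleaved with the first blocks. This makes no difference when those blocks are prefetched, that is, when the offset does not exceed the start-up threshold.

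## III. Mathematical Performance Evaluation

All our formulas use one function of the channel. For $s>0$ let
$$\psi(s)=\ln\mathbb Ee^{-sX},\qquad c(s)=-\psi'(s),\qquad I(s)=-sc(s)-\psi(s).$$
Then $I(0+)=0$ and $I'(s)=s\psi''(s)>0$. The limits at infinity are $c(\infty)=0$ and $I(\infty)=-\ln z$.

The ratio $-\psi(s)/s$ decreases continuously and strictly from $m$ to $0$. Hence for $0<r<m$ there is a unique $g(r)>0$ with
$$\mathbb E\,e^{(r-X)/g(r)}=1.\tag{2}$$
We set $g(r)=0$ for $r\le0$ and write $g_j=g(R_j)$. At $s=1/g(r)$, equation (2) and its derivative in $r$ give
$$r-c(s)=g(r)I(s),\qquad g'(r)=1/I(s).\tag{3}$$
So $g$ is convex on $(-\infty,m)$. It is strictly convex and increasing on $[0,m)$, and tends to infinity at $m$. Its subdifferential at 0 is $[0,1/I(\infty)]$.

### A. Starvation Analysis

We use the following classical facts [13]. They also hold conditionally after any stopping time.

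**Lemma 1.** *Let $0<r<m$, and let $D_k=\sum_{i=1}^k(r-X_i)$, $k\ge0$, be the deficit at rate $r$. Let $d\ge0$.*

*(a) If $T\le\infty$ is a stopping time and $D_k\le d$ for all finite $k\le T$, then $\mathbb E[e^{D_T/g(r)};T<\infty]=1$.*

*(b) $e^{-(d+r)/g(r)}\le\mathbb P(D_k>d\text{ for some }k)\le e^{-d/g(r)}$.*

*(c) $\sum_k\mathbb P(D_k>d)\le H(r)e^{-d/g(r)}$, where $H(r)=\sum_{k\ge0}\mathbb P(D_k>-r)<\infty$.*

*Proof.* The martingale $e^{D_k/g(r)}$ has mean one, and it tends to zero because $r<m$. Bounded convergence gives (a). At the first passage $T$ above $d$ we have $d<D_T\le d+r$, so (a) gives (b). From time $T$ on, the expected number of visits above $d$ is at most $H(r)$, which gives (c). Finally, $\mathbb Ee^{(r-X)/(2g(r))}<1$, so the terms of $H(r)$ decay geometrically. ∎

#### 1) A Bound for Every Scheme

**Theorem 1.** *Let $N=\infty$ and $R_L<m$. Every causal scheme, even with a random initial buffer $x$, satisfies*
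$$\prod_{j=1}^Lp_j^{\,g_j-g_{j-1}}\ \ge\ e^{-\mathbb Ex}.\tag{4}$$
*In particular, $x_\infty^*\ge\sum_jg_j\Delta_j$.*

*Proof.* Put $\gamma_j=g_j-g_{j-1}>0$. Let $W_n=x+\sum_{i<n}(X_i-R_{Q_i})$, which is nonnegative by (1). Note that $\tau_{L+1}\le\tau_L\le\dots\le\tau_1$. We prove by induction on $\ell=0,\dots,L$ that, on $\{\tau_{\ell+1}<\infty\}$,
$$\prod_{j\le\ell}\mathbb P(\tau_j<\infty\mid\mathcal F_{\tau_{\ell+1}})^{\gamma_j}\ \ge\ \exp(-W_{\tau_{\ell+1}}).\tag{5}$$
For $\ell=0$ this says that $W_{\tau_1}\ge0$.

Let $\ell\ge1$, and write $\sigma=\tau_{\ell+1}$ and $\tau=\tau_\ell$. Let $D_k$ be the deficit at rate $R_\ell$ counted from epoch $\sigma$. Every frame before $\tau$ uses at least $R_\ell$, so
$$0\le W_{\sigma+k}\le W_\sigma-D_k\qquad\text{for all finite }k\le\tau-\sigma.$$
Thus $D_k\le W_\sigma$ up to time $\tau-\sigma$, and Lemma 1(a) gives
$$\mathbb E\big[e^{-W_\tau/g_\ell};\tau<\infty\mid\mathcal F_\sigma\big]\ \ge\ e^{-W_\sigma/g_\ell}\,\mathbb E\big[e^{D_{\tau-\sigma}/g_\ell};\tau<\infty\mid\mathcal F_\sigma\big]=e^{-W_\sigma/g_\ell}.\tag{6}$$

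For $j\le\ell$ let $U_j=\mathbf 1_{\{\tau<\infty\}}\mathbb P(\tau_j<\infty\mid\mathcal F_\tau)$. In particular $U_\ell=\mathbf 1_{\{\tau<\infty\}}$. Since $\tau_j\ge\tau$, we have $\mathbb E[U_j\mid\mathcal F_\sigma]=\mathbb P(\tau_j<\infty\mid\mathcal F_\sigma)$.

The weights $\gamma_j/g_\ell$, $j\le\ell$, sum to one. Hölder's inequality and the induction hypothesis give
$$\prod_{j\le\ell}\mathbb E[U_j\mid\mathcal F_\sigma]^{\gamma_j/g_\ell}\ \ge\ \mathbb E\Big[\prod_{j\le\ell}U_j^{\gamma_j/g_\ell}\,\Big|\,\mathcal F_\sigma\Big]\ \ge\ \mathbb E\big[e^{-W_\tau/g_\ell};\tau<\infty\mid\mathcal F_\sigma\big].$$
Combining this with (6) and raising to the power $g_\ell$ proves (5).

Now take $\ell=L$. One more use of Hölder's inequality removes the conditioning on $\mathcal F_1$ and gives $\prod_jp_j^{\gamma_j/g_L}\ge\mathbb Ee^{-x/g_L}$. Jensen's inequality yields (4). The last claim follows from $\sum_j\gamma_j\ln(1/\varepsilon_j)=\sum_jg_j\Delta_j$. ∎

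In the M/M/1 model with $L=1$ we have $g_1=1/\ln\rho$, and (4) reads $p_1\ge\rho^{-x}$. For integer $x$ this is exactly the limit of the Ballot formula in [1], [2].

For $L\ge2$ the bound does not follow from the single-level bounds. A player that knows the whole channel trace can use the highest constant level that the trace supports. By Lemma 1(b) it needs only $R_L+\max_jg_j\ln(1/\varepsilon_j)$. A causal player spends data on high quality before it learns that the channel will stay poor, and the sum in Theorem 1 accounts for this loss.

#### 2) Attaining the Bound with Fixed Offsets

**Theorem 2.** *Let $N\le\infty$ and $R_L<m$. BSC-A meets all the targets with*
$$\delta_j=\Big\lceil\frac{g_j\Delta_j}{R_j}\Big\rceil+1,\qquad x=B+R_L+g_L\Delta_L.\tag{7}$$
*Consequently,*
$$\sum_{j=1}^Lg_j\Delta_j\ \le\ x_\infty^*\ \le\ \sum_{j=1}^Lg_j\Delta_j+2\bar R.\tag{8}$$

*Proof.* If $\tau_L=k+1$, then $x+X_1+\dots+X_k<B+(k+1)R_L$. The deficit at rate $R_L$ then exceeds $g_L\Delta_L$. Hence $\tau_L\ge2$, and $p_L\le e^{-\Delta_L}$ by Lemma 1(b).

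Let $j<L$ and suppose that $\tau_{j+1}=n<\infty$. Layer $j+1$ of frame $n-1$ arrived on time, and no lower layer had been abandoned. So layers $1,\dots,j$ of all blocks up to $n-1-\phi_{j+1}$ have arrived. From epoch $n$ until epoch $\tau_j$, exactly the layers $1,\dots,j$ are sent.

These layers of frame $n+k$ lie in blocks up to $n+k-\phi_j$. To reach them, at most $k+1-\delta_j$ further blocks are needed, each of size at most $R_j$. Therefore $\tau_j=n+k$ implies
$$X_n+\dots+X_{n+k-1}<R_j(k+1-\delta_j).$$
The deficit at rate $R_j$ from epoch $n$ then exceeds $R_j(\delta_j-1)\ge g_j\Delta_j$. Lemma 1(b) gives $p_j\le e^{-\Delta_j}p_{j+1}$, and so $p_j\le\varepsilon_j$.

Finally, $R_j\delta_j\le g_j\Delta_j+2R_j$, which together with Theorem 1 gives (8). ∎

The gap $2\bar R$ is at most $2L$ full-quality frames, whatever the channel law and the targets.

#### 3) Markov-Modulated Arrivals

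Both proofs extend to Markov channels, such as ON/OFF links. Let $Z_n$ be a finite irreducible Markov chain adapted to $\mathcal F_n$. Suppose that the law of $(X_n,Z_{n+1})$ given $\mathcal F_n$ depends only on $Z_n$, and that the stationary mean of $X_n$ is finite and exceeds $R_L$.

Let $e^{\psi(s)}$ be the spectral radius of the matrix with entries $\mathbb E[e^{-sX_1};Z_2=i'\mid Z_1=i]$. Assume that $\psi(s)+R_js=0$ has a positive root $1/g_j$ for each $j$. Since $\psi$ is convex [15], the $g_j$ increase. Let $h_j$ be the right Perron vector at that root, and put $\kappa_j=\max h_j/\min h_j$.

With $D_k$ the deficit at rate $R_j$, the process $h_j(Z_{k+1})e^{D_k/g_j}$ is a martingale that tends to zero. So the expectation in Lemma 1(a) lies between $1/\kappa_j$ and $\kappa_j$. Inequality (6) loses a factor $\kappa_\ell$, and Theorem 2 holds with $\Delta_j+\ln\kappa_j$ in (7). Hence
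$$\Big|x_\infty^*-\sum_jg_j\Delta_j\Big|\le2\bar R+\sum_jg_j\ln\kappa_j.$$
The rest of the paper concerns the i.i.d. channel.

### B. Analysis of the Video Quality

BSC-A never restores a lost layer. We now show that this is not needed for near-optimality. BSC-S does restore it, and it controls the expected number $M_j$ of frames played below level $j$. This is a stronger guarantee, since $p_j\le M_j$. We write $H_j=H(R_j)$.

**Theorem 3.** *Run BSC-S with $N\le\infty$ and $x\ge B+R_L$. For every $j<L$ with $R_j<m$,*
$$M_j\le H_j\,e^{-R_j(\delta_j-1)/g_j}\,M_{j+1}.\tag{9}$$
*If $R_L<m$, then also $M_L\le H_Le^{-(x-B-R_L)/g_L}$. In that case, replacing $\Delta_j$ by $\Delta_j+\ln H_j$ in (7) gives $M_j\le\varepsilon_j$ for all $j$, with*
$$x\le\sum_jg_j\Delta_j+2\bar R+\sum_jg_j\ln H_j.$$

*Proof.* If $Q_{k+1}<L$, then the deficit $D_k$ at rate $R_L$ exceeds $x-B-R_L$. Lemma 1(c) gives the bound on $M_L$.

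Fix $j<L$. Call epoch $i$ *full* if the player then holds every layer $\le j$ that belongs to a frame $\ge i$ and lies in a block $\le i-\phi_{j+1}$. Epoch 1 is full, and the transmission order gives three facts.

- If epoch $i$ is full, then $Q_i\ge j$.
- If $Q_i\ge j+1$, then epoch $i$ is full.
- If epoch $i$ is not full, then no layer above $j$ was sent in slot $i-1$. Indeed, such data belongs to a frame $\ge i$, so it comes after the missing data in the order.

Suppose that $Q_n<j$. Let $u$ be the last full epoch before $n$, and put $k=n-u-1\ge0$. Epochs $u+1,\dots,n$ are not full. Hence $Q_{u+1}<j+1$, and slots $u,\dots,n-1$ carry only layers $\le j$.

The data sent in these slots, and the missing part of layers $1,\dots,j$ of frame $n$, lie in blocks with index in $(u-\phi_{j+1},\,n-\phi_j]$. There are $k+1-\delta_j$ such blocks, so
$$X_{u+1}+\dots+X_{u+k}<R_j(k+1-\delta_j).$$
For fixed $u$ and $k$, this event is independent of $Q_{u+1}$. Summing over $u$ and $k$, with $D_k$ at rate $R_j$, we obtain
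$$M_j\le M_{j+1}\sum_k\mathbb P\big(D_k>R_j(\delta_j-1)\big).$$
Lemma 1(c) gives (9). The last claim follows by multiplying the bounds. ∎

Inequality (9) does not need the higher levels to be sustainable. If $L=2$ and $R_1<m\le R_2$, then $M_2\le N$, so an offset of order $\ln(N/\varepsilon_1)$ meets the starvation target.

### C. The Initial Buffer for a Finite File

We now take $N<\infty$ and allow any load, including $R_L\ge m$. Define
$$\Phi_N(\Delta)=\min_{\nu\ge0,\ \nu>R_L-m}\Big\{\nu N+\sum_{j=1}^L\Delta_j\,g(R_j-\nu)\Big\}.\tag{10}$$
The minimum is attained when $\Delta_L>0$. The variable $\nu$ is an amount of *every* frame that is shifted all the way into the initial buffer.

**Theorem 4.** *Let $N<\infty$.*

*(a) We have $x_N^*\le\Phi_N(\Delta)+2\bar R$.*

*(b) Suppose that $X$ is integer-valued and $\mathbb EX^3<\infty$. There is a constant $K$, depending only on the law of $X$, with the following property. Put*
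$$\Delta_j'=\Big(\Delta_j-\tfrac12\ln(1+\Delta_j)-K-\ln(L+1)\Big)^+.$$
*If $\Delta_L'>0$, then $x_N^*\ge\Phi_N(\Delta')-\bar R-LK$.*

The lower bound uses a channel that deteriorates in phases. Each phase is likely enough that the scheme cannot yet afford to give up the corresponding level.

Starting at epoch 1, cut the slots into consecutive *phases* numbered $L,L-1,\dots,1$. The length of a phase is a stopping time of its own arrivals, and may be zero or infinite. A phase *succeeds* if it ends and its arrivals satisfy a given condition. Let $\pi_j$ be the probability that phase $j$ succeeds once it has started.

**Lemma 2.** *For each $j$, let $A_j$ be an event of probability at most $\varepsilon_j$ whose occurrence is known at the epoch when phase $j$ ends. Suppose that $\pi_j\cdots\pi_L\ge(L+1)\varepsilon_j$ for all $j$. Then with positive probability all phases succeed and no $A_j$ occurs.*

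*Proof.* Let $G$ be the event that all phases succeed, so that $\mathbb P(G)=\pi_1\cdots\pi_L>0$. Arrivals after phase $j$ are independent of the past. Hence
$$\mathbb P(G\cap A_j)\le\varepsilon_j\,\pi_1\cdots\pi_{j-1}\le\mathbb P(G)/(L+1).$$
The sum over $j$ is less than $\mathbb P(G)$. ∎

We also need a tail estimate that is uniform in the length and severity of a phase.

**Lemma 3.** *If $X$ is integer-valued and $\mathbb EX^3<\infty$, there is $K>0$ such that for all $n\ge0$ and $s\in(0,\infty]$,*
$$\mathbb P\big(X_1+\dots+X_n\le nc(s)+K\big)\ \ge\ \frac{e^{-J-K}}{\sqrt{1+J}},\qquad J=nI(s).$$

*Proof.* The cases $n=0$ and $s=\infty$ are immediate. Otherwise let $\mathbb P_s$ be the law under which each $X_i$ has density $e^{-sX_i-\psi(s)}$ with respect to its original law. The mean of $X$ is then $c(s)$ and its variance is $v(s)=\psi''(s)$.

Since $\mathbb P_s(X=0)\ge z$, the Cauchy–Schwarz inequality and integrality give
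$$v(s)\ge z\,\mathbb E_sX^2\ge z\,c(s).\tag{11}$$
Both $\mathbb E_sX^2$ and $\mathbb E_sX^3/\mathbb E_sX^2$ are nonincreasing in $s$, because each derivative is minus a covariance of increasing functions of $X$. Put $b=2\,\mathbb EX^3/(z\,\mathbb EX^2)\ge2$. It follows that
$$\mathbb E_s|X-c(s)|^3\le2\,\mathbb E_sX^3\le b\,v(s),\qquad I(s)=\int_0^su\,v(u)\,du\ge\tfrac z2s^2v(s).\tag{12}$$
Let $Y=X_1+\dots+X_n-nc(s)$ and $w=\sqrt{nv(s)}$.

*Case $w\ge6b$.* We use the Berry–Esseen theorem [16]. For $n$ i.i.d. terms with variance $v$ and third absolute central moment $\beta$, it states that the distribution function of the standardized sum is within $\beta/(v^{3/2}\sqrt n)$ of the standard normal one. By (12), this error is at most $b/w$ under $\mathbb P_s$.

The standard normal mass of $[0,y]$ is at least $\min(y,1)/3$. Hence
$$\mathbb P_s(-1/s<Y\le6b)\ \ge\ \frac13\min\Big(1,\frac1{sw}\Big)+\frac{2b}w-\frac{2b}w\ \ge\ \frac{\sqrt{z/2}}{3\sqrt{1+J}},$$
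where the last step uses $s^2w^2\le2J/z$. On this event $d\mathbb P/d\mathbb P_s=e^{sY-J}\ge e^{-1-J}$. With $a=\sqrt{z/2}/(3e)$ we obtain
$$\mathbb P(Y\le6b)\ge a\,e^{-J}/\sqrt{1+J}.\tag{13}$$

*Case $w<6b$.* Suppose that $nv(s')=36b^2$ for some $s'\in(0,s)$. Then $nc(s')\le36b^2/z$ by (11), and $nI(s')\le J$. Applying (13) at $s'$ shows that $X_1+\dots+X_n\le72b^2/z$ with probability at least $ae^{-J}/\sqrt{1+J}$.

If there is no such $s'$, then $nv(u)<36b^2$ for all $u\in(0,s]$. Letting $u\to0$ in (11) gives $nm\le36b^2/z$. By Markov's inequality, the same event then has probability at least $1/2$.

In every case $K=\max\{72b^2/z,\ \ln(1/a)\}$ suffices. ∎

*Proof of Theorem 4.* (a) Let $\nu$ attain (10), and prefetch the first $\nu$ units of every frame, lower layers first. Levels with $R_j\le\nu$ can no longer fail. The other levels form a layered video with sizes $R_j-\nu<m$, to which we apply Theorem 2.

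(b) Let $\nu$ attain $\Phi_N(\Delta')$, and put $r_j=R_j-\nu$. By convexity there are numbers $t_j\in\Delta_j'\,\partial g(r_j)$ such that $\sum_jt_j\le N$, with equality if $\nu>0$.

Put $s_j=1/g(r_j)$ if $r_j>0$, and $s_j=\infty$ otherwise. Then
$$t_jI(s_j)\le\Delta_j',\qquad t_j\big(r_j-c(s_j)\big)=\Delta_j'\,g(r_j).$$
For $r_j>0$ these relations follow from (3). For $r_j=0$ they follow from $\partial g(0)=[0,1/I(\infty)]$, and for $r_j<0$ we have $t_j=0$. Summing the equalities gives
$$\sum_jt_j\big(R_j-c(s_j)\big)=\Phi_N(\Delta').\tag{14}$$

Give phase $j$ exactly $n_j=\lfloor t_j\rfloor$ slots, and let it succeed if it delivers at most $n_jc(s_j)+K$. If $\Delta_j'>0$, Lemma 3 gives
$$\pi_j\ge e^{-\Delta_j'-K}/\sqrt{1+\Delta_j}=(L+1)e^{-\Delta_j}.$$
If $\Delta_j'=0$, then $n_j=0$ and $\pi_j=1$. Since $\Delta_L'>0$, the hypothesis of Lemma 2 holds.

Take any scheme that meets the targets. Let $A_j$ be the event that $Q_n<j$ for some slot $n$ of phase $j$, so that $\mathbb P(A_j)\le\varepsilon_j$. On the event given by Lemma 2, condition (1) yields
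$$\sum_jn_jR_j\le x+\sum_j\big(n_jc(s_j)+K\big).$$
Replacing $n_j$ by $t_j$ increases $n_j(R_j-c(s_j))$ by at most $R_j$. So (14) gives $x\ge\Phi_N(\Delta')-\bar R-LK$. ∎

To compare the two bounds, put
$$\eta=\frac L{\Delta_L}\Big(\tfrac12\ln(1+\Delta_L)+K+\ln(L+1)\Big).$$
Each tail sum $\sum_{i\ge j}\Delta_i'$ is at least $(1-\eta)\sum_{i\ge j}\Delta_i$. The sum in (10) is a nonnegative combination of these tail sums, because $g$ is nondecreasing. Under the assumptions of Theorem 4(b), and for $\eta<1$, we conclude that
$$(1-\eta)\,\Phi_N(\Delta)-\bar R-LK\ \le\ x_N^*\ \le\ \Phi_N(\Delta)+2\bar R.$$
Here $\eta\to0$ as $\varepsilon_L\to0$, and $\eta$ depends neither on the file size nor on the bitrates. One formula therefore covers underload, critical load and overload.

## IV. Evaluation of the QoE

We now compare the optimum with two restricted classes of schemes. Throughout this section $N=\infty$ and $R_L<m$.

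### A. Choosing the Offset in Plain BSC

Let $x_{\rm plain}$ be the least initial buffer with which plain BSC meets the targets, over all offsets.

**Theorem 5.** *For $L=2$, $N=\infty$ and $R_2<m$,*
$$-R_1\ \le\ x_{\rm plain}-\Big(g_2\Delta_2+\frac{R_1}{R_2}\,g_2\Delta_1\Big)\ \le\ R_1+R_2.$$

*Proof.* Write $\delta=\delta_1$ and $y=x-R_1\delta$, and let $D_k$ be the deficit at rate $R_2$. Frame $k+1$ is complete on time exactly when $D_k\le y-R_2$. Since $\varepsilon_2<1$, we need $y\ge R_2$. The base layer of frame $k+1$ is then on time exactly when $D_k\le y+R_2\delta-R_1$.

By the lower bound in Lemma 1(b), the targets require
$$y\ge g_2\Delta_2,\qquad y+R_2\delta\ge g_2(\Delta_1+\Delta_2)-R_2.$$
Adding these with weights $1-R_1/R_2$ and $R_1/R_2$ gives the lower bound on $x$.

By the upper bound in Lemma 1(b), the choice $y=g_2\Delta_2+R_2$ and $\delta=\lfloor g_2\Delta_1/R_2\rfloor+1$ meets both targets. ∎

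Fix $\varepsilon_2$ and let $\varepsilon_1\to0$. Then
$$\frac{x_{\rm plain}}{x_\infty^*}\ \longrightarrow\ \frac{g_2/R_2}{g_1/R_1}.$$
This limit exceeds one by strict convexity of $g$, and it tends to infinity as $R_2\uparrow m$. The loss arises because plain BSC keeps sending enhancement layers that can no longer be played. Its base-layer reserve therefore drains as if the video were still at full quality.

### B. Comparison with In-Order Streaming

Call a causal scheme *in-order* if it downloads one frame at a time, in playback order, and never returns to a frame after moving on. It may choose levels adaptively, and it may abort and restart the current frame. This describes a DASH client without later upgrades or replacements. We give it the same frame sizes $R_j$, and denote by $x_{\rm seq}$ its least initial buffer.

**Theorem 6.** *For $N=\infty$, $R_L<m$ and $\varepsilon_L\le1/(L+1)$,*
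$$\Big|x_{\rm seq}-\sum_{j=1}^L\frac{R_L}{R_j}\,g_j\Delta_j\Big|\ \le\ 2LR_L+g_L\ln(L+1).$$

*Proof.* For the lower bound, put $d_j=g_j\Delta_j$ for $j<L$, and $d_L=g_L(\Delta_L-\ln(L+1))\ge0$. Let phase $j$ end and succeed as soon as its deficit at rate $R_j$ exceeds $d_j-R_j$. Then $\pi_j\ge e^{-d_j/g_j}$. This is Lemma 1(b) if $d_j\ge R_j$, and otherwise the phase succeeds at once. So the hypothesis of Lemma 2 holds.

Say that a frame is *closed* when the scheme moves past it. Let $A_j$ be the event that phase $j$ ends and that, by then, some frame has been closed or played below level $j$. A scheme that meets the targets has $\mathbb P(A_j)\le\varepsilon_j$.

On the event given by Lemma 2, let phase $j$ have $n_j$ slots and deliver $S_j$. At most $x/R_L$ frames are closed before epoch 1. At most $S_j/R_j+1$ are closed during phase $j$, since all but the first are downloaded entirely in that phase. There is no starvation at the final epoch, so at least $\sum_jn_j$ frames have been closed. Therefore
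$$\frac x{R_L}\ \ge\ \sum_j\frac{n_jR_j-S_j}{R_j}-L\ \ge\ \sum_j\frac{d_j}{R_j}-2L.$$

For the upper bound, define $\delta_j$ by (7) for all $j\le L$. Put $b_1=1$ and $b_{j+1}=b_j+\delta_j$. Prefetch $b_{L+1}-1$ frames at level $L$, and run stages $L,\dots,1$. In stage $j$, download at level $j$. End the stage at the first epoch when the number of buffered frames, counting the partial frame fractionally, is below $b_j$. Then discard the partial frame.

The buffer falls by at most one frame per slot, so stage $j$ starts with exactly $b_{j+1}-1$ frames. It ends only if its deficit at rate $R_j$ exceeds $R_j(\delta_j-1)$, which has conditional probability at most $e^{-\Delta_j}$. No frame is played below level $j$ before stage $j$ ends. Hence $p_j\le\varepsilon_j$, with $x=R_L\sum_j\delta_j$. ∎

Comparison with (8) shows what shifting saves. Both schemes protect level $j$ with a reserve of about $g_j\Delta_j/R_j$ frames. An in-order player must prefetch these frames at full quality, while a shifted player prefetches only their first $j$ layers. As $\varepsilon_1\to0$ with the other targets fixed, $x_{\rm seq}/x_\infty^*\to R_L/R_1$.

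For $L=2$, $\varepsilon_2\le1/3$ and small $\varepsilon_1$, Theorems 5 and 6 also show that plain BSC needs a larger buffer than the best in-order scheme whenever $g_2/g_1>(R_2/R_1)^2$.

## V. Numerical Examples

We evaluate the formulas in the M/M/1 model for an infinite video. We take the 480p and 720p bitrates used in [1], 1000 and 2500 kbps, so that $R_1=0.4$ and $R_2=1$. A throughput of 3000 kbps corresponds to $\rho=1.2$. Equation (2) becomes $e^{r/g}=1+\rho(1-e^{-1/g})$.

The table gives the extra initial buffer needed for each tenfold reduction of the starvation probability, with $\varepsilon_2$ fixed. The entries are in full-quality frames, and are the slopes of the leading terms in our theorems.

| $\rho$ | $g_1$ | $g_2$ | 720p only | Plain BSC | Best in-order | Optimum (BSC-A, BSC-S) |
|---|---|---|---|---|---|---|
| 1.05 | 0.673 | 20.50 | 47.2 | 18.9 | 3.87 | 1.55 |
| 1.2 | 0.584 | 5.485 | 12.6 | 5.05 | 3.36 | 1.34 |
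| 2 | 0.381 | 1.443 | 3.32 | 1.33 | 2.20 | 0.88 |

Plain BSC improves on a single bitrate in every row. In the first two rows it is worse than the best in-order player. Once late data is no longer sent, the shifted scheme has the optimal slope.

The bounds are also close at moderate targets. Take $\rho=1.05$, $\varepsilon_2=0.1$ and $\varepsilon_1=10^{-4}$. Every causal scheme needs at least 51.8 frames. BSC-A with $\delta_1=13$ needs at most 53.4. Plain BSC needs more than 103, whatever its offset.

## VI. Conclusion and Discussion

We determined the least initial buffer for layered streaming under a separate probability target for each quality level. For an infinite video on an i.i.d. channel that sustains the top bitrate, fixed backward shifts with abandonment of late layers are within $2L$ frames of every causal scheme. Adaptive ordering and coding across frames can therefore gain at most this constant. For finite files with integer arrivals of finite third moment, it is asymptotically optimal to add one more shift, which moves a fixed part of every frame into the initial buffer.

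Our schemes use the law of the channel, and the model assumes constant layer sizes and no limit on prefetching. We have not optimized the constant $K$, so Theorem 4(b) is informative only for small targets. The average bitrate, the number of quality switches and the duration of rebuffering are separate criteria, and we make no optimality claim for them.
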